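# Optimal Feature Maps in Spiked Regression: Catastrophic Overfitting Ends at Spike Strength $c\log c$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sonthalia showed that, for a target aligned with the spike, the minimum-norm linear interpolator overfits catastrophically when the spike strength satisfies $1\ll\gamma\ll c^2$, where $c=d/n$. This paper determines how much of that window can be removed by changing the features. We allow every feature map chosen without knowledge of the spike direction, and every nonnegative ridge penalty. For $\gamma\gg\sqrt c$, the smallest risk on a unit aligned target is $(4+o(1))\frac c\gamma\log\frac{\gamma^2}c+o(1)$. The catastrophic window therefore shrinks to $1\ll\gamma\ll c\log c$ and no further. The lower bound assumes nothing about the kernel beyond measurability. It is attained by minimum-norm interpolation with an explicit piecewise linear feature map. In the range $c\ll\gamma\ll c\log c$, every kernel ridge estimator has diverging risk, while a rescaled sample correlation has vanishing risk.

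## 1 Introduction

A stronger signal can make an interpolator worse. Li and Sonthalia [1] quantify this for inputs with covariance $I+\gamma uu^\top$. They send $n,d\to\infty$ with $d/n\to c$, and then send $c\to\infty$. For a unit target parallel to $u$, their formula gives an excess risk of about $\gamma c^2/(\gamma+c)^2$. It peaks near $c/4$ and diverges throughout $1\ll\gamma\ll c^2$.

Their estimator minimizes the norm in the raw coordinates. One could instead interpolate with random features, a tangent kernel, or a feature map designed for this model. This raises two questions.

- **Q1:** Can a better feature map remove catastrophic overfitting?
- **Q2:** With the best feature map, how strong must the spike be before alignment helps?

**Contributions.**

- **A Lower Bound for Every Feature Map.** We prove an explicit risk inequality at each $c$ for all kernels and all nonnegative ridge penalties (Theorem 3). It forces catastrophic overfitting for $1\ll\gamma\ll c\log c$.
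- **A Matching Interpolator.** A rotation-invariant kernel attains the bound, including its constant (Theorem 4). The peak risk falls from $c/4$ to order $\sqrt c$.
- **The Optimal Phase Diagram.** The threshold for beneficial alignment moves from $\gamma=c(c-2)$ to $\gamma\sim4c\log c$ (Theorem 1). Misspecified targets have the same catastrophic window (Theorem 2).

**Correcting the Shrinkage of Interpolation.** Negative ridge penalties [3], inflation of the interpolator [4], and general spectral filters [5] can all improve on minimum-norm regression. Closest to our question, Ranade and Sahai [6] show in a deterministic one-spike design that there is a range of sample sizes in which good linear predictors must misfit the training data. They reach such predictors by one-pass SGD with large steps, and observe that nonlinear aggregation can avoid the misfit. *Here the rule remains minimum-norm interpolation, and we optimize over its features.*

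**Lower Bounds for Kernels.** High-dimensional analyses usually treat regular rotation-invariant kernels [7, 8, 9, 10]. Bounds for general kernels typically show that a space of limited dimension cannot approximate the target [11, 12]. That argument cannot give our threshold, because the span of the training inputs already contains a good predictor once $\gamma\gg c$ (Remark 1). *Our bound instead restricts the coefficients that a positive semidefinite kernel can produce.*

**Notation.** We write $\Gamma=1+\gamma$. In the main text, asymptotic notation refers to $c\to\infty$, taken after $n,d\to\infty$.

**Table 1: Regimes for a well-specified unit target parallel to $u$.**

| Method | Risk for $\gamma\gg\sqrt c$, to leading order and up to $o(1)$ | Catastrophic | Benign |
|---|---|---|---|
| Linear interpolator [1] | $\gamma c^2/(\gamma+c)^2$ | $1\ll\gamma\ll c^2$ | $\gamma\gg c^2$ |
| **Best feature map** | $4(c/\gamma)\log(\gamma^2/c)$ | $1\ll\gamma\ll c\log c$ | $\gamma\gg c\log c$ |
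| Rescaled correlation | $c/\gamma$ | $1\ll\gamma\ll c$ | $\gamma\gg c$ |

## 2 Problem Setting

**Data Model.** We use the Gaussian case of the model in [1], with operator norm scaling and bulk variance one.

**Assumption 1 (Inputs).** Each input is $x=x_Z+x_A$. Here $x_Z=\sqrt\gamma\,vu$ for a unit vector $u$, and $v\sim N(0,1)$ and $x_A\sim N(0,I_d)$ are independent. Thus $x\sim P_u:=N(0,I+\gamma uu^\top)$.

**Assumption 2 (Targets).** The label is $y=\alpha_Z\beta_*^\top x_Z+\alpha_A\beta_*^\top x_A+\varepsilon$. The vector $\beta_*$ is uniform among unit vectors with $\beta_*^\top u=\rho$. The noise is independent and centered, with variance $\tau_\varepsilon^2>0$. Training and test data have the same law.

**Assumption 3 (Scaling).** First $d/n\to c>1$ with $\gamma$ fixed. Then $c\to\infty$ with $\gamma=\gamma(c)$, while $\alpha_Z,\alpha_A,\rho,\tau_\varepsilon$ stay fixed.

Regressing $\sqrt\gamma\,v$ on $x$ gives $y=\beta^\top x+\varepsilon'$ with $\beta=au+\beta^\perp$. Here $\beta^\perp$ is uniform on the sphere of radius $h$ in $u^\perp$, and $\varepsilon'$ is independent centered noise of variance $\sigma^2$, where

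$$a=\rho\,\frac{\alpha_A+\gamma\alpha_Z}{\Gamma},\qquad h^2=\alpha_A^2(1-\rho^2),\qquad \sigma^2=\tau_\varepsilon^2+(\alpha_Z-\alpha_A)^2\rho^2\frac\gamma\Gamma. \tag{1}$$

**Feature Maps.** A feature map is a Borel map $\Phi$ from $\mathbb R^d$ to a separable Hilbert space. Its kernel is $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. For $\lambda\ge0$, the predictor is

$$\hat f(x)=k(x,X)\big(k(X,X)+\lambda I\big)^\dagger y .$$

When $\lambda=0$ and the Gram matrix is invertible, this is the minimum-norm interpolator. The pair $(\Phi,\lambda)$ may depend on $n$, $d$ and every scalar parameter. It may not depend on $u$, $\beta_*$ or the sample.

**Generalization Risk.** Let $\mathcal R(\Phi,\lambda;u)=\mathbb E(\tilde y-\hat f(\tilde x))^2-\tau_\varepsilon^2$ for a test pair $(\tilde x,\tilde y)$. Define

$$\underline{\mathcal R}_c=\liminf_n\ \inf_{\Phi,\lambda}\ \mathbb E_u\mathcal R(\Phi,\lambda;u),\qquad \overline{\mathcal R}_c=\limsup_n\ \inf_{\Phi}\ \sup_u\mathcal R(\Phi,0;u).$$

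In the first quantity $u$ is uniform on the sphere. In the second, $\Phi$ ranges only over finite-dimensional maps that interpolate almost surely. Thus $\underline{\mathcal R}_c\le\overline{\mathcal R}_c$, and a statement about $\mathcal R_c^*$ means that it holds for both. The lower bounds also cover random features, by conditioning on them.

**Overfitting Regimes.** As in [1, 2], the words *benign*, *tempered* and *catastrophic* refer to a limiting risk that is zero, finite and positive, or infinite.

## 3 Theoretical Results

For $\gamma>\sqrt c$, put
$$\Lambda=\log(\gamma^2/c),\qquad D=c\Lambda/\gamma.$$

### 3.1 Well-Specified Problem

**Theorem 1 (Optimal Well-Specified Risk).** *Let $\alpha_Z=\alpha_A=\alpha\ne0$, $\rho\neq0$ and $\gamma\to\infty$. If $\gamma=O(\sqrt c)$, then $\mathcal R_c^*=\Theta(\gamma)$. If $\gamma\gg\sqrt c$, then*

$$\mathcal R_c^*=\alpha^2(1-\rho^2)+(4+o(1))\,\alpha^2\rho^2\,\frac c\gamma\log\frac{\gamma^2}c+o(1).$$

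*In particular,*

$$\lim_{c\to\infty}\mathcal R_c^*=\alpha^2\cdot\begin{cases}\infty&1\ll\gamma\ll c\log c,\\ 1+(4/\phi-1)\rho^2&\gamma=\phi\,c\log c,\ \ \phi>0\text{ fixed},\\ 1-\rho^2&\gamma\gg c\log c.\end{cases}$$

For linear features, the middle case in [1] is $1+(1/\phi-1)\rho^2$ at $\gamma=\phi c^2$. Optimizing the features keeps the shape of this transition and changes its scale. At the new scale, alignment helps exactly when $\phi>4$.

**Remark 1 (The logarithm is a cost of the method).** The estimator $(n\Gamma)^{-1}\sum_jy_jx_j$ has mean $au+\beta^\perp/\Gamma$. Its prediction variance tends to $c\,\mathbb Ey^2/\Gamma^2$. In the setting of Theorem 1, its risk is therefore $\alpha^2(1-\rho^2)+(1+o(1))\alpha^2\rho^2c/\gamma+o(1)$. This is an instance of the inflation effect in [4, 6].

### 3.2 Misspecified Problem

**Theorem 2 (Optimal Misspecified Risk).** *Let $\alpha_Z\rho\ne0$ and $\gamma\to\infty$. If $\gamma=O(\sqrt c)$, then $\mathcal R_c^*=\Theta(\gamma)$, and if $\gamma\ll\sqrt c$, then $\mathcal R_c^*\sim\alpha_Z^2\rho^2\gamma$. If $\gamma\gg\sqrt c$, then*

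$$\mathcal R_c^*=\alpha_A^2(1-\rho^2)+(\alpha_Z-\alpha_A)^2\rho^2+(4+o(1))\,\alpha_Z^2\rho^2D+o(1).$$

The first two terms are the floor that the linear interpolator reaches for $\gamma\gg c^2$. No feature map lowers it, and the best one reaches it for $\gamma\gg c\log c$.

### 3.3 General Theorems

Both results follow from the next two bounds.

**Theorem 3 (Lower Bound).** *Fix $c>1$ and $\gamma>0$, and suppose $a\neq0$. Let $R>0$ satisfy*

$$\underline{\mathcal R}_c<\sigma^2-\tau_\varepsilon^2+h^2(1-1/c)+a^2R .$$

*Put $\kappa=1-2(1+\sqrt{\Gamma R})/c$ and $\mu=(\sqrt c+2)^2/c^2$. If $\kappa>0$, then*

$$\log\frac{\kappa^2\Gamma}R\le4+\frac{\mu(\sqrt{\Gamma R}+2)^2}{4\kappa^2} \tag{2}$$

*and*

$$\frac{\kappa^2\Gamma}R\le(1+2\mu\Gamma^2)\,e^{2\mu/\kappa^2}. \tag{3}$$

**Theorem 4 (Matching Interpolator).** *Let $\gamma\gg\sqrt c$ and fix $0<\zeta\le1/100$. For large $c$ there is a unit lower triangular $T\times T$ matrix $L$, with $T\le3+2\Lambda/\zeta$, that has the following property. For each large $n$ one can choose a number $M\geq1$ and $T$ concentric shells partitioning $\mathbb R^d$, with shell index $t(x)$, such that*

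$$\Phi(x)=\big(M^{j/2}L_{t(x),j}\,x\big)_{j=1}^T\in\mathbb R^{Td} \tag{4}$$

*interpolates almost surely and*

$$\limsup_n\ \sup_u\mathcal R(\Phi,0;u)\le\sigma^2-\tau_\varepsilon^2+h^2+4a^2D+C\zeta^{1/4}(1+D).$$

*The constant $C$ depends only on $\alpha_Z,\alpha_A,\tau_\varepsilon$.*

Informally, the two bounds meet for three reasons.

- **Order.** Rank the inputs by their posterior variance under the kernel. Positive semidefiniteness prevents a point from learning much about $u$ from points of higher rank. Every kernel is thus constrained like an online learner.
- **The logarithm.** A point of rank $\theta\in(0,1)$ can use about $\theta n$ examples, so its risk is at least of order $\min\{\gamma,c/(\gamma\theta)\}$. Integrating over $\theta$ gives order $D$.
- **The constant.** A new label enters only through its residual, which says little about $u$ unless the current predictor is biased. The best choice makes squared bias equal to variance. This doubles the risk and halves the information per example.

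The lower bound combines leave-one-out analysis [15] with the integration by parts behind the van Trees inequality and score attacks [13, 14]. The construction is a weighted version of the block Kaczmarz iteration [16]. Its triangular features resemble multi-fidelity Gaussian process models [17].

## 4 Conclusion

Fixed features can remove the part of the catastrophic window above $c\log c$, and none of the part below it. The optimal feature map is badly conditioned, and its purpose is to show that the bound is sharp. The lower bound does not cover learned features, negative ridge penalties or non-Hilbert norms. At $\gamma\asymp\sqrt c$ we obtain the order of the optimal risk but not its constant.

## Appendix A. Notation

Write each input as $x=su+g$ with $g\perp u$. Given $u$, the variable $s\sim N(0,\Gamma)$ is independent of $g$, which is standard Gaussian on $u^\perp$. Symbols introduced in Appendix B or C are local to that appendix.

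In Appendix B, $c$ and $\gamma$ are fixed, limits are as $n\to\infty$, and constants do not depend on $n$. We write $\mathbb E_0$ for expectation over the test point alone, and $\|\cdot\|_p$ for the corresponding $L^p$ norm.

The bracket $[t]$ denotes $t$ clipped to $[-\ell,\ell]$, where $\ell=\ell_n\to\infty$ *slowly*. This means that the finitely many $o(1)$ or $o_P(1)$ terms in the argument at hand still vanish after multiplication by $\ell$. Such a sequence always exists, and different arguments may use different sequences.

We use three elementary Gaussian facts.

- By Hölder's inequality, $\|\mathbb E_0(fx_0)\|+\|\mathbb E_0(fx_0x_0^\top)\|_{op}\le C\|f\|_{3/2}$. The same holds with $g_0$ in place of $x_0$.
- For $i\ne j$, both $\langle x_i,x_j\rangle/\sqrt n$ and $\langle g_i,g_j\rangle/\sqrt n$ have bounded moments of every order.
- By Pinsker's inequality, $\mathrm{TV}(P_u,P_{u'})\le C\|u-u'\|$.

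## Appendix B. Proof of Theorem 3

Steps 0 and 1 reduce the problem and record exact identities. Steps 2 and 3 build a limiting description of an arbitrary sequence of kernels. Step 4 proves three constraints on that limit, and Step 5 combines them.

### B.1 Step 0: Reduction to the Spike

Let $u$ be uniform and let $x_0$ be the test input. The prediction is $\sum_{j=1}^nw_{0j}y_j$, with weights that depend only on the inputs. By (1), the risk equals

$$\sigma^2-\tau_\varepsilon^2+a^2\mathbb E\Big(s_0-\sum_jw_{0j}s_j\Big)^2+\frac{h^2}{d-1}\mathbb E\Big\|g_0-\sum_jw_{0j}g_j\Big\|^2+\sigma^2\mathbb E\sum_jw_{0j}^2. \tag{5}$$

The squared distance from $g_0$ to the span of $g_1,\dots,g_n$ has mean $d-1-n$. The hypothesis therefore gives methods, along a subsequence, for which the first expectation in (5) is at most some $R'<R$ and the last is bounded.

From now on use the auxiliary labels $y_i=s_i+\sigma_0\varepsilon_i$, with independent standard Gaussian $\varepsilon_i$. Let $r_0=y_0-\sum_jw_{0j}y_j$. For a small fixed $\sigma_0>0$ we have $\mathbb Er_0^2\le R$.

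We may take $\lambda>0$. Indeed, if $K$ is the Gram matrix, the weight vectors satisfy $w^{(\lambda)}=(K+\lambda I)^{-1}Kw^{(0)}$. Replacing $\lambda=0$ by a sufficiently small $\lambda_n>0$ does not increase their norm and changes $r_0$ by $o_P(1)$.

For $0\le i,j\le n$ with $i\neq j$, let $w_{ij}$ be the weight of $y_j$ when point $i$ is predicted from the other $n$ points. By exchangeability,

$$\mathbb Ew_{ij}^2\le C/n. \tag{6}$$

Moreover, $r_0$ is tight and each of its limit laws has second moment at most $R$.

Attach an independent $\xi_i\sim\mathrm{Unif}(0,1)$ to each point, and write $z_i=(x_i,\varepsilon_i,\xi_i)$.

### B.2 Step 1: Leave-One-Out Identities

For a list $I$ of inputs, define

$$k_I(x,x')=k(x,x')-k(x,I)(k(I,I)+\lambda)^{-1}k(I,x'),\qquad v_I(x)=k_I(x,x)+\lambda.$$

The kernel $k_I$ is positive semidefinite. Let $\Phi_I$ be a feature map for it. Put

$$S=(x_1,\dots,x_{n-1}),\qquad S'=(x_n,x_2,\dots,x_{n-1}),\qquad S^\circ=(x_2,\dots,x_{n-1}).$$

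Let $r_0^-$ and $r_n^-$ be the residuals at points $0$ and $n$ after training on $S$. Taking a Schur complement gives

$$w_{0n}=\frac{k_S(x_0,x_n)}{v_S(x_n)},\qquad r_0=r_0^--w_{0n}r_n^-,\qquad v_{S\cup x_n}(x_0)=v_S(x_0)(1-w_{0n}w_{n0}), \tag{7}$$

with $0\le w_{0n}w_{n0}<1$. The residual identity also holds with $0$ and $n$ exchanged. Solving these two equations and using (6) shows that $r_0^-$ and $r_n^-$ are tight and that $r_0-r_0^-=o_P(1)$.

For distinct $i,j\in\{0,1,n\}$, let $A_{ij}=k_{S^\circ}(x_i,x_j)/v_{S^\circ}(x_j)$. Schur complements of the regularized Gram matrix and of its inverse give

$$(1-A_{1n}A_{n1})w_{0n}=A_{0n}-A_{01}A_{1n},\qquad(1-w_{01}w_{10})A_{0n}=w_{0n}+w_{01}w_{1n}. \tag{8}$$

Let $\tilde A_{ij}$ be $A_{ij}$ clipped to $[-1,1]$. The second identity implies $|\tilde A_{0n}|\le2(|w_{0n}|+|w_{01}|+|w_{10}|+|w_{1n}|)$. Hence

$$\mathbb E\tilde A_{ij}^2\le C/n. \tag{9}$$

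### B.3 Step 2: Stable Statistics

Call a sequence of functions $F(x,\xi;S,u)$, symmetric in $S$, **stable** if:

1. it is uniformly bounded;
2. it is Lipschitz in $u$ with constant $o(\sqrt n)$, uniformly in its other arguments;
3. $\|F(z_0;S,u)-F(z_0;S',u)\|_{3/2}=o_P(n^{-1/2})$.

Sums, products and fixed Lipschitz functions of stable statistics are stable. So is $\bar F=\mathbb E_0F(z_0)$, by the total variation bound.

We need two further examples. Let $L(z)=\log v_S(x)+\xi$. The **rank** $\chi(z)$ is the conditional distribution function of $L(z_0)$ given $(S,u)$, evaluated at $L(z)$. Then $\chi(z_0)$ is uniform given $(S,u)$.

For a stable $F$, the **response** is

$$q_F(x_n;S,u)=\mathbb E_0\big(F(z_0)\,[w_{0n}\langle x_0,x_n\rangle]\big),$$

with a slow clipping level that depends on $F$. By (6) and Hölder's inequality, $w_{0n}\langle x_0,x_n\rangle$ and $w_{0n}\langle g_0,g_n\rangle$ have bounded moments of order $3/2$. So does $q_F$, and

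$$\mathbb E\big|q_F(x_n)-\mathbb E_0(Fw_{0n}\langle g_0,g_n\rangle)\big|\to0. \tag{10}$$

**Lemma 1.** *The rank $\chi$ is stable. If $F$ is stable, so is $\arctan q_F$.*

*Proof.* The rank is the average over $x'\sim P_u$ of $\log v_S(x)+\xi-\log v_S(x')$, clipped to $[0,1]$. This gives properties 1 and 2. By (7),

$$H:=\min\{1,|\log v_S(x_0)-\log v_{S'}(x_0)|\}\le2(w_{0n}w_{n0}+w_{01}w_{10}).$$

Replacing $S$ by $S'$ changes the rank by at most $H+\mathbb E_0H$. Since $\|H\|_{3/2}\le(\mathbb E_0H)^{2/3}=O_P(n^{-2/3})$, property 3 follows.

The Lipschitz constant of $q_F$ in $u$ is at most $C\ell(1+\mathrm{Lip}(F))=o(\sqrt n)$. It remains to show that resampling $x_1$ changes $q_F$ by $o_P(n^{-1/2})$ in $L^{3/2}(x_n)$.

Write $p=\langle x_0,x_n\rangle$ and $q^\circ=\mathbb E_0(F\,[A_{0n}p])$. Only $F$ depends on $x_1$ in this expression, so $q^\circ$ has the required property. It therefore suffices to prove $\|q_F-q^\circ\|_{L^{3/2}(x_n)}=o_P(n^{-1/2})$.

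Set $t_1=A_{0n}p$ and $t_2=(A_{0n}-\tilde A_{01}\tilde A_{1n})p$. For $0\le\varrho\le1$, we have $|[(1-\varrho)t]-[t]|\le\ell\varrho$. Applying this with $\varrho=A_{1n}A_{n1}$ in (8) gives

$$\big|[w_{0n}p]-[t_2]\big|\le3\ell\min\{1,\tilde A_{01}^2+\tilde A_{1n}^2+\tilde A_{n1}^2\}.$$

By (9), this contributes $O_P(\ell n^{-2/3})$ to the norm.

Both $t_1$ and $t_2$ are tight, so the event $E=\{|t_1|\vee|t_2|>\ell\}$ has vanishing probability. Outside $E$ there is no clipping. Hence $|\mathbb E_0(F([t_2]-[t_1]))|\le|\tilde A_{1n}|Z$, where

$$Z=|\langle\mathbb E_0(F\tilde A_{01}x_0),x_n\rangle|+C\,\mathbb E_0(|\tilde A_{01}p|\mathbf 1_E).$$

The vector $\mathbb E_0(F\tilde A_{01}x_0)$ does not depend on $x_n$. Therefore

$$\|Z\|_{L^6(x_n)}\le C\|\tilde A_{01}\|_{L^2(x_0)}\big(1+\|p\mathbf 1_E\|_{L^6(x_0,x_n)}\big)=O_P(n^{-1/2})\,o_P(n^{1/2})=o_P(1).$$

Finally, $\|\tilde A_{1n}Z\|_{L^{3/2}(x_n)}\le\|\tilde A_{1n}\|_{L^2(x_n)}\|Z\|_{L^6(x_n)}=o_P(n^{-1/2})$. ∎

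### B.4 Step 3: Passing to the Limit

Let $\mathcal A$ be a countable family of stable statistics that contains $1$ and $\chi$. Choose it closed under rational linear combinations, products, clipping to $[0,1]$, $F\mapsto\bar F$ and $F\mapsto\arctan q_F$.

Along a subsequence, the collection $(r_0^-,s_0,\varepsilon_0,(F(z_0),q_F(x_0))_{F\in\mathcal A})$ converges in law. Denote its limit by $(r,s,\varepsilon,(F,q_F)_F)$. The limit is unchanged if $r_0$ replaces $r_0^-$, or if we use point $n$ in place of point $0$.

Let $\mathcal F$ be the $\sigma$-field generated by the limits $F$, and let $\mathcal T$ be generated by the limits $\bar F$. The algebra $\mathcal A$ is dense in $L^2(\mathcal F)$. The following facts pass to the limit by testing against bounded continuous functions:

- $\mathbb E(F\mid\mathcal T)=\bar F$;
- $\chi$ is uniform and independent of $\mathcal T$;
- $\varepsilon$ is independent of the pair $(r-\sigma_0\varepsilon,\mathcal F)$.

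Define

$$m=\mathbb E(r^2\mid\mathcal F),\qquad b=\mathbb E(rs\mid\mathcal F)/\Gamma,\qquad\nu=m-\Gamma b^2.$$

Then $\mathbb Em\le R$ and $m\ge\sigma_0^2$. When clipping $r_0$, we also take $\ell$ slow enough that $\mathbb E([r_0]^2)\to\mathbb Er^2$. This makes $[r_0]^2$ uniformly integrable.

### B.5 Step 4: Three Constraints

**Lemma 2 (Exchange).** *Let $V=V(z_1,\dots,z_n,u)\in u^\perp$ be symmetric in $z_1,\dots,z_{n-1}$, with $\|V\|\le n$ and $\mathbb E\|V\|^2=O(1)$. Suppose exchanging $z_1$ and $z_n$ changes $V$ by $o_P(n^{-1/2})$ in norm. Then $(\langle V,g_1\rangle,s_1)$ and $(\langle V,g_n\rangle,s_n)$ have the same limit laws, and*

$$\limsup\mathbb E\langle V,g_1\rangle^2\le(\sqrt c+1)^2\limsup\mathbb E\|V\|^2.$$

*Proof.* The first claim follows from exchangeability and $\|g_1\|=O_P(\sqrt n)$. For the second, let $G=(g_1,\dots,g_{n-1})$. By symmetry, $(n-1)\mathbb E\langle V,g_1\rangle^2\le\mathbb E(\|G\|_{op}^2\|V\|^2)$. Now use the Gaussian bound $\mathbb P(\|G\|_{op}>\sqrt d+\sqrt n+t)\le e^{-t^2/2}$ with $t=n^{1/4}$. ∎

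For $F\in\mathcal A$, put $W=\mathbb E_0(F[r_0]g_0)$ and $W^-=\mathbb E_0(F[r_0^-]g_0)$. Then

$$\|W-W^-\|=o_P(1),\qquad\langle W-W^-,g_n\rangle=-q_F(x_n)\,r_n^-+o_P(1). \tag{11}$$

Indeed, (7) gives $\|W-W^-\|\le C|r_n^-|\,\|w_{0n}\|_2$. Removing the clipping in the inner product costs at most

$$C|r_n^-|\,\mathbb E_0\big(|w_{0n}\langle g_0,g_n\rangle|\,\mathbf 1\{|r_0|\vee|r_0^-|>\ell\}\big)=o_P(1).$$

The second claim then follows from (7) and (10).

**Lemma 3 (Calibration).** *We have $\mathbb E(s^2\mid\mathcal F)=\Gamma$, and hence $\nu\ge0$. For every $F\in\mathcal A$,*

$$\mathbb E\,F(1-b)=\frac1c\,\mathbb E\,q_F(1+\gamma b). \tag{12}$$

*Proof.* Given $z_0,\dots,z_n$, the density of $u$ on the sphere is proportional to $\exp(\frac\gamma{2\Gamma}\sum_{j=0}^ns_j^2)$. As functions of $u$, we have $\nabla s_j=g_j$ and $\operatorname{div}g_0=-(d-1)s_0$. Integrate the Lipschitz vector field $Ffg_0$ by parts, with $f=[r_0]$:

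$$0=\mathbb E\,F\langle\nabla f,g_0\rangle+\mathbb E\,f\langle\nabla F,g_0\rangle+\mathbb E\,Ffs_0\Big(\frac\gamma\Gamma\|g_0\|^2-d+1\Big)+\frac\gamma\Gamma\sum_{j=1}^n\mathbb E\,s_j\langle W,g_j\rangle. \tag{13}$$

We divide by $d$ and take the limit of each term.

*First term.* The weights do not depend on $u$, so $\nabla f=\mathbf 1\{|r_0|<\ell\}(g_0-\sum_jw_{0j}g_j)$. Uniform integrability removes the indicator. Exchanging points $j$ and $n$ changes $F$ by $o_P(1)$. By (10), each $\mathbb E\,Fw_{0j}\langle g_j,g_0\rangle$ therefore tends to $\mathbb Eq_F$, and the terms with $j<n$ are equal. The limit is $\mathbb EF-\mathbb Eq_F/c$.

*Second and third terms.* The second vanishes by property 2. The third tends to $-\mathbb E(Frs)/\Gamma=-\mathbb E(Fb)$.

*Fourth term.* The summand $j=n$ is $O(\sqrt d)$, and the others are equal. Since $r_0$ is symmetric in the training points, property 3 lets us apply Lemma 2 to $W$. Thus $s_1\langle W,g_1\rangle$ is uniformly integrable. By (11), its limit laws are those of

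$$s_n\langle W^-,g_n\rangle-q_F(x_n)\,r_n^-s_n.$$

The first summand has the law of $s_n\|W^-\|Z$, with independent factors and $Z$ standard Gaussian. Its limit laws are symmetric. They are also integrable, because $\|W^-\|=\|W\|+o_P(1)$. Hence $q_Frs$ is integrable, and $\mathbb E\,s_1\langle W,g_1\rangle\to-\mathbb E(q_Frs)=-\Gamma\,\mathbb E(q_Fb)$. The fourth term tends to $-(\gamma/c)\mathbb E(q_Fb)$, which proves (12).

Now use $f=[s_0]$ in (13). The corresponding vector $W$ does not depend on $z_n$, so the same argument shows that the fourth term vanishes. We get $\mathbb EF=\mathbb E(Fs^2)/\Gamma$ for all $F\in\mathcal A$, which is the first claim. ∎

For the next two lemmas, fix $F\in\mathcal A$ with $F\ge0$, and fix $\eta>0$. On $u^\perp$, define $Q=\mathbb E_0(Fg_0g_0^\top)+\eta I$. The Cauchy–Schwarz inequality gives

$$\|Q^{-1/2}\mathbb E_0(Ffg_0)\|^2\le\mathbb E_0(Ff^2). \tag{14}$$

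Bessel's inequality for the degree-two Hermite polynomials gives $\|Q-(\bar F+\eta)I\|_{HS}\le\sqrt2\|F\|_2$. Also, $Q\succeq\eta I$ and $Q$ does not depend on $z_n$. Consequently,

$$\|Q^{-1/2}g_n-(\bar F+\eta)^{-1/2}g_n\|=O_P(1). \tag{15}$$

**Lemma 4 (Variance).** $\displaystyle\ \mathbb E\,\frac{q_F^2\,m}{\bar F+\eta}\le(\sqrt c+2)^2\,\mathbb E(F\nu).$

*Proof.* Take $B\in\mathcal A$ and put $V=Q^{-1/2}\mathbb E_0(F([r_0]-Bs_0)g_0)$. Define $V^-$ in the same way with $r_0^-$. By (14) and Lemma 3,

$$\limsup\mathbb E\|V\|^2\le\Theta:=\mathbb E\,F(r-Bs)^2=\mathbb E\,F\big(\nu+\Gamma(B-b)^2\big).$$

The map $Q\mapsto Q^{-1/2}$ is Lipschitz in operator norm on $\{Q\succeq\eta I\}$. Stability of $F$ and $FB$ therefore lets us apply Lemma 2. Every limit of $\langle V,g_n\rangle$ thus has $L^2$ norm at most $(\sqrt c+1)\sqrt\Theta$.

The vector $V^-$ does not depend on $z_n$, and $\|V-V^-\|=o_P(1)$. So every limit of $\langle V^-,g_n\rangle$ has $L^2$ norm at most $\sqrt\Theta$.

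By (11) and (15), the difference of these inner products converges in law to $-q_Fr/\sqrt{\bar F+\eta}$. Apply the triangle inequality in a joint subsequential limit, and let $B\to b$ in $L^2$. ∎

**Lemma 5 (Order).** *Let $0<\theta<1$, and suppose that for every $n$ the statistic $F$ vanishes where $\chi>\theta$. Then*

$$\mathbb E\,\frac{q_F^2\,\mathbf 1\{\chi>\theta\}}{\bar F+\eta}\le4\,\mathbb EF.$$

*Proof.* There is a finite $L_\theta=L_\theta(S,u)$ with $\{\chi\le\theta\}=\{L\le L_\theta\}$. Thus $v_S(x_0)\le e^{L_\theta}$ where $F(z_0)\ne0$, while $v_S(x_n)\ge e^{L_\theta-1}$ where $\chi(z_n)>\theta$.

Define the operator $M=\mathbb E_0\big(F\,\Phi_S(x_0)(Q^{-1/2}g_0)^\top\big)$. Applying (14) to each coordinate of $\Phi_S$ gives $\|M\|_{HS}^2\le e^{L_\theta}\bar F$.

By (6), $\|\mathbb E_0(Fw_{0n}g_0)\|=o_P(1)$. So (7), (10) and (15) give

$$\frac{q_F(x_n)}{\sqrt{\bar F+\eta}}=\frac{\langle Mg_n,\Phi_S(x_n)\rangle}{v_S(x_n)}+o_P(1).$$

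Since $\|\Phi_S(x_n)\|^2\le v_S(x_n)$, the square of the fraction on the right is at most $e^{1-L_\theta}\|Mg_n\|^2$ on $\{\chi(z_n)>\theta\}$. This bound has expectation at most $e\,\mathbb EF$. The claim follows from the portmanteau theorem and $e\le4$. ∎

### B.6 Step 5: A Differential Inequality

Define

$$J(\theta)=\mu\,\mathbb E\Big(\frac{(1+\gamma b)^2}m\mathbf 1\{\chi\le\theta\}\,\Big|\,\mathcal T\Big),\qquad\delta=\frac2c\sqrt{\mathbb E((1+\gamma b)^2\mid\mathcal T)},$$

using a regular conditional distribution. The integrand in $J$ is bounded, because $m\ge\max(\sigma_0^2,\Gamma b^2)$. So $J$ is Lipschitz and $J(0)=0$.

Take $F$ as in Lemma 5. Split the right side of (12) at $\chi=\theta$, and apply Cauchy–Schwarz with Lemmas 4 and 5. Letting $\eta\to0$ and using $\mathbb E(F\mid\mathcal T)=\bar F$ gives

$$\mathbb E\,F(1-b)\le\sqrt{\mathbb E(F\nu)\,\mathbb E(FJ(\theta))}+\sqrt{\mathbb EF\ \mathbb E(F\delta^2)}.$$

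For positive rationals $p,p'$, the right side is at most $\frac12\mathbb E\,F(p\nu+J(\theta)/p+p'+\delta^2/p')$.

For rational $\theta$, such statistics $F$ boundedly approximate the indicator of any $\mathcal F$-event inside $\{\chi<\theta\}$. The linear inequality therefore holds pointwise on that set. Optimize over $p,p'$ and let $\theta\downarrow\chi$. Almost surely,

$$1-\delta\le b+\sqrt{\nu J(\chi)}. \tag{16}$$

The event $\{\mathbb E(m\mid\mathcal T)\le R\}$ has positive probability. Work under the conditional law given $\mathcal T$ at a typical point of this event. Then $J$ is deterministic, $\chi$ is uniform, and $\mathbb Em\le R$. Also $\delta\le2(1+\sqrt{\Gamma R})/c=1-\kappa$.

Put $Y=\sqrt{1+\Gamma J}$, and recall that $m=\Gamma b^2+\nu$. Applying Cauchy–Schwarz to (16) gives the first inequality below. Multiplying (16) by $\Gamma|b|$ and using $2\sqrt{\Gamma b^2\nu}\le m$ gives the second:

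$$\kappa^2\Gamma\le m\,Y(\chi)^2,\qquad\kappa\Gamma|b|\le m\,\frac{Y(\chi)+2}2. \tag{17}$$

The first inequality implies

$$Y(1)^2\ge\kappa^2\Gamma/R. \tag{18}$$

Together, the two inequalities in (17) give

$$\frac{|1+\gamma b|}{\sqrt m}\le\frac{Y(\chi)}{\kappa\sqrt\Gamma}+\frac{\sqrt m\,(Y(\chi)+2)}{2\kappa}\le\frac{(Y(\chi)+2)(\sqrt{\Gamma m}+2)}{2\kappa\sqrt\Gamma}.$$

For almost every $\theta$, we have $(Y^2)'(\theta)=\Gamma\mu\,\mathbb E((1+\gamma b)^2/m\mid\chi=\theta)$. Hence

$$\int_1^{Y(1)}\frac{2y\,dy}{(y+2)^2}\le\frac\mu{4\kappa^2}\mathbb E(\sqrt{\Gamma m}+2)^2\le\frac{\mu(\sqrt{\Gamma R}+2)^2}{4\kappa^2}.$$

The integral is at least $\log Y(1)^2-2\log3-4/3\ge\log Y(1)^2-4$. With (18), this proves (2).

Finally, the first inequality in (17) and $\Gamma b^2\le m$ give $(Y^2)'\le2\mu Y^2/\kappa^2+2\mu\Gamma^2$. Grönwall's inequality and (18) prove (3). ∎

## Appendix C. Proof of Theorem 4

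### C.1 Step 1: Interpolation as a Sequential Algorithm

Fix the shells and a unit lower triangular matrix $L$. Let $X_t,y_t$ be the data in shell $t$. Define recursively

$$\hat\beta_t=\sum_{j<t}L_{tj}\Delta_j,\qquad\Delta_t=X_t(X_t^\top X_t)^{-1}(y_t-X_t^\top\hat\beta_t). \tag{19}$$

**Lemma 6.** *Suppose $d\geq n+8$. The map (4) interpolates almost surely. As $M\to\infty$, its risk tends to that of the predictor $x\mapsto(\hat\beta_{t(x)}+\Delta_{t(x)})^\top x$.*

*Proof.* The kernel is $H_{t(x),t(x')}\langle x,x'\rangle$, where $H=L\operatorname{diag}(M^j)L^\top$. The numbers $H_{tj}/M^j$ are bounded for $M\ge1$ and tend to $L_{tj}$.

Let $\tilde K$ be the Gram matrix with column $i$ divided by $M^{t(x_i)}$. It tends to a block lower triangular matrix with diagonal blocks $X_t^\top X_t$. Forward substitution in that matrix gives (19), so the predictions converge pointwise.

Oppenheim's inequality [18] states that $\det(A\circ B)\ge\det B\prod_iA_{ii}$ for positive semidefinite $A,B$. Since $H_{tt}\ge M^t$, it gives $\det\tilde K\ge\det(X^\top X)>0$. By Cramer's rule, the prediction is bounded, uniformly in $M$, by a polynomial in the inputs times $\|y\|/\det(X^\top X)$.

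Because the covariance is at least $I$, this determinant dominates a product of independent $\chi^2_d,\dots,\chi^2_{d-n+1}$ variables. Its inverse thus has a finite fourth moment, and dominated convergence applies. ∎

The kernel is rotation invariant, so its risk does not depend on $u$. By choosing $M$ large for each $n$, it suffices to analyze (19).

### C.2 Step 2: One Shell

Let $\pi_1,\dots,\pi_T>0$ sum to one. Define the shells by cutting $(\|x\|^2-d)/\sqrt{2d}$ at the standard normal quantiles of $\pi_1+\dots+\pi_t$.

This statistic is asymptotically standard normal and independent of $s$. So shell $t$ has probability tending to $\pi_t$. Given the shell, $s$ converges to $N(0,\Gamma)$ with all moments, and $\mathbb E\|g\|^2/d\to1$. The direction of $g$ remains uniform and independent of $(s,\|g\|)$. Put

$$\delta_t=\pi_t/c,\qquad p_t=\frac{\Gamma\delta_t}{1+\gamma\delta_t}.$$

**Lemma 7.** *Condition on $\beta$, the shell sizes and the earlier shells. Suppose shell $t$ has $m$ points, with $m/d\to\delta_t$. Write $\beta-\hat\beta_t=e=e_uu+e^\perp$. Then*

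$$\begin{aligned}\mathbb E(u^\top\Delta_t-p_te_u)^2&=o(1)(1+\|e\|^2),\\ \mathbb E\Delta_t^\perp&=(\delta_t+o(1))\,e^\perp,\\ \mathbb E\|\Delta_t\|^2&\le p_te_u^2+\delta_t\|e^\perp\|^2+\frac{\sigma^2\delta_t}{1-\delta_t}+o(1)(1+\|e\|^2).\end{aligned}$$

*For a test input $x$ in shell $t$,*

$$\mathbb E\langle e-\Delta_t,x\rangle^2\le\Gamma e_u^2+\|e^\perp\|^2+\frac{\sigma^2}{c-1}+o(1)(1+\|e\|^2).$$

*Proof.* Write $G=X_t^\top X_t=G_0+\mathbf s\mathbf s^\top$, where $G_0$ is the Gram matrix of the $g_i$ and $\mathbf s=X_t^\top u$. Let $P$ project onto the columns of $X_t$. Then $\Delta_t=Pe+X_tG^{-1}\varepsilon'$.

Replace the lengths of the $g_i$ by independent $\chi_{d-1}$ variables. This writes $G_0=\Upsilon\tilde G\Upsilon$, where $\tilde G$ is Wishart with $d-1$ degrees of freedom and independent of $\mathbf s$. By concentration of the lengths, the diagonal matrix $\Upsilon$ satisfies $\|\Upsilon^{-1}-I\|_{op}\to0$ in every $L^p$.

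We use three Wishart facts. First, $\mathbb E\operatorname{tr}\tilde G^{-1}=m/(d-m-2)$. Second, $\|\mathbf s\|^2/(\mathbf s^\top\tilde G^{-1}\mathbf s)\sim\chi^2_{d-m}$. Third, $d\|\tilde G^{-1}\|_{op}$ has bounded moments of every order for large $d$, when $m/d$ stays bounded below one [19, Proposition 10.4].

It follows that $\mathbf s^\top G_0^{-1}\mathbf s\to\Gamma\delta_t/(1-\delta_t)$ in probability. The Sherman–Morrison formula then gives $u^\top Pu\to p_t$. By rotational symmetry on $u^\perp$ and $\operatorname{tr}P=m$,

$$\mathbb EP=(p_t+o(1))uu^\top+(\delta_t+o(1))(I-uu^\top),\qquad\mathbb E(u^\top Pe^\perp)^2\le\frac{\|e^\perp\|^2}{d-1}.$$

The noise term is centered. Its mean squared norm is $\sigma^2\mathbb E\operatorname{tr}G^{-1}\le\sigma^2\delta_t/(1-\delta_t)+o(1)$. Its component along $u$ has variance $\sigma^2\mathbb E\|G^{-1}\mathbf s\|^2\le\sigma^2\mathbb E\|G_0^{-1}\|_{op}\to0$. This proves the first three claims.

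The test error is $(1+o(1))\,\mathbb E\big(\gamma\langle u,e-\Delta_t\rangle^2+\|e-\Delta_t\|^2\big)$. The last claim follows from $\|(I-P)e\|\le\|e\|$ and $\delta_t\le1/c$. ∎

The second moments above are $O(1+\|e\|^2)$ uniformly over $m\le n$. We may therefore average over the random shell sizes.

### C.3 Step 3: Choosing the Shells and Weights

From here on, $C$ depends only on $\alpha_Z,\alpha_A,\tau_\varepsilon$, and $c$ is large with $\zeta$ fixed. Put

$$\nu_t=\gamma(1+\zeta)^{2-t}\quad(t\ge2),\qquad\nu_*=\sqrt\zeta\max(1,D).$$

Let $T$ be the first index with $\nu_T\le\nu_*$. Since $c/\gamma\le\nu_*<\gamma$, we have $3\le T\le3+\Lambda/\log(1+\zeta)$. Choose

$$p_1=\frac1\gamma,\quad b_1=1;\qquad p_t=\frac{2\zeta}{\nu_t},\quad b_t=\sqrt{\frac{1+\nu_t}\Gamma}\quad(2\le t<T);\qquad b_T=0.$$

For $t<T$, this determines $\delta_t=p_t/(\Gamma-\gamma p_t)$. Since $p_t\le2\sqrt\zeta$, the ratio $\theta_t=\Gamma\delta_t/p_t$ is at most $1+3\sqrt\zeta\le1.3$. Summing a geometric series gives

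$$\sum_{t<T}\pi_t\le\frac{Cc}{\gamma^2}+\frac{Cc}{\gamma\nu_*}\le\frac{Cc}{\gamma^2}+\frac C{\sqrt\zeta\,\Lambda}\longrightarrow0\quad\text{as }c\to\infty. \tag{20}$$

Give the remaining mass to shell $T$. Define $L$ by $\hat\beta_t=(1-b_t)U_t$, where

$$U_1=0,\qquad U_2=\frac{\Delta_1}{p_1},\qquad U_{t+1}=\frac1{1+\zeta}\Big(U_t+\frac{\zeta\Delta_t}{p_tb_t}\Big)\quad(2\le t<T).$$

By Lemma 7 and induction, $u^\top U_t\to a$ in $L^2$ for $t\ge2$. So in shell $t$ we have $e_u\to ab_t$ and $e^\perp=\beta^\perp-(1-b_t)U_t^\perp$.

Let $N_t=\limsup_n\mathbb E\|U_t^\perp\|^2$ and, for $t\geq2$, $\varrho_t=N_t/\nu_t$. Lemma 7 gives $\varrho_2\le a^2+C/\Gamma$ and $\limsup_n\mathbb E\langle U_t^\perp,\Delta_t\rangle\le\delta_th\sqrt{N_t}$. Expanding $\|U_{t+1}^\perp\|^2$ yields

$$(1+\zeta)\varrho_{t+1}\le\varrho_t+\frac{2\zeta\theta_th\sqrt{\varrho_t}}{\sqrt{\Gamma\nu_t(1+\nu_t)}}+\frac\zeta2\Big(a^2+\theta_t\frac{(h+\sqrt{\varrho_t\nu_t})^2+2\sigma^2}{1+\nu_t}\Big). \tag{21}$$

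For large $c$, the middle term is at most $\zeta^2(1+\varrho_t)$. By Cauchy–Schwarz, $(h+\sqrt{\varrho_t\nu_t})^2\le(h^2+\varrho_t)(1+\nu_t)$. Therefore

$$(1+\zeta)\varrho_{t+1}\le\varrho_t+\zeta(0.66\,\varrho_t+C),$$

and $\varrho_t\le C$ for all $2\le t\le T$.

When $\nu_t\ge1/\zeta$, substituting this bound in (21) gives

$$(1+\zeta)\varrho_{t+1}\le\varrho_t+\frac\zeta2\big(a^2+\varrho_t+C\sqrt\zeta\big).$$

By induction, $\varrho_t\le a^2+C\sqrt\zeta$ whenever $\nu_t\ge1/\zeta$.

### C.4 Step 4: Summing the Risks

By Lemma 7, shell $t$ contributes at most

$$\pi_t\Big(\Gamma a^2b_t^2+(h+\sqrt{N_t})^2+\frac{\sigma^2}{c-1}\Big).$$

There are four groups of shells.

- Shell $1$ contributes at most $Cc/\gamma=o(D)$.
- Each shell $2\le t<T$ with $\nu_t\ge1/\zeta$ has mass at most $2\zeta\theta_tc/(\gamma\nu_t)$ and error at most $(2a^2+C\sqrt\zeta)\nu_t$. There are at most $1+\Lambda/\log(1+\zeta)$ of them. Their total is at most $(4a^2+C\sqrt\zeta)D$.
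- The other shells with $t<T$ have error at most $C/\zeta$. By (20), their total is $o(1)$.
- Shell $T$ contributes at most $(h+\sqrt{C\nu_*})^2+o(1)\le h^2+C\zeta^{1/4}(1+D)$.

Adding the irreducible term $\sigma^2-\tau_\varepsilon^2$ proves Theorem 4. ∎

## Appendix D. Proofs of the Specific Cases

### D.1 Proof of Theorem 2

As $\gamma\to\infty$, (1) gives

$$a\to\alpha_Z\rho\ne0,\qquad\sigma^2-\tau_\varepsilon^2+h^2\to\alpha_A^2(1-\rho^2)+(\alpha_Z-\alpha_A)^2\rho^2.$$

**Case $\gamma=O(\sqrt c)$.** Lemma 7 with a single shell gives $\overline{\mathcal R}_c\le a^2\Gamma+O(1)$. For $R\le\Gamma$ we have $\kappa\to1$ and $\mu\sim1/c$. So (3) yields

$$\underline{\mathcal R}_c\ge(1-o(1))\frac{a^2\Gamma}{1+2\Gamma^2/c}.$$

This proves both claims in this range.

**Case $\gamma\gg\sqrt c$.** The upper bound follows from Theorem 4 by sending $\zeta\to0$ after $c\to\infty$.

For the lower bound we may pass to subsequences. If $\Lambda\ge\sqrt c$, then $D=\sqrt c\,\Lambda e^{-\Lambda/2}\to0$, and (5) suffices.

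Otherwise, fix $0<\eta<4$ and take $R=(4-\eta)D$. Then $\Gamma R\sim(4-\eta)c\Lambda=o(c^2)$, so $\kappa\to1$. If the hypothesis of Theorem 3 held along a subsequence, (2) would give

$$\Lambda-\log\Lambda-O(1)\le(1-\eta/4+o(1))\,\Lambda.$$

This is impossible because $\Lambda\to\infty$. Hence, for large $c$,

$$\underline{\mathcal R}_c\ge\sigma^2-\tau_\varepsilon^2+h^2(1-1/c)+(4-\eta)a^2D.$$

Let $\eta\to0$. ∎

### D.2 Proof of Theorem 1

Set $\alpha_Z=\alpha_A=\alpha$ in Theorem 2. It remains to evaluate $D$.

If $\sqrt c\ll\gamma\le c$, then $D\ge\Lambda\to\infty$. If $c\le\gamma\ll c\log c$, then $D\ge(c\log c)/\gamma\to\infty$. If $\gamma=\phi\,c\log c$, then $D\to1/\phi$. Since $D$ decreases in $\gamma$ for $\gamma>e\sqrt c$, it tends to zero when $\gamma\gg c\log c$. A general sequence with $1\ll\gamma\ll c\log c$ reduces to these cases, or to $\gamma=O(\sqrt c)$, by passing to subsequences. ∎
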